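# The optimal dimension-free rate for convexly constrained signal recovery under a restricted condition number

Claude

*Autonomous unpublished manuscript*

A signal in a known closed convex set is to be recovered from linear measurements. We assume only that the measurement operator has condition number at most $\kappa>1$ on the cone of feasible directions at the signal. For an affine set, conjugate gradients converge with the factor $(\kappa-1)/(\kappa+1)$. We prove that this acceleration does not extend to general convex sets. For every $\kappa$ and $T$, we determine exactly the smallest relative error that can be guaranteed, in all dimensions and from exact data, with $T$ products with the operator and $T$ with its adjoint. This error equals $1$ for $T\le\kappa^2-1$ and afterwards decreases with the steepest descent factor $(\kappa^2-1)/(\kappa^2+1)$. The lower bound covers randomized methods that know the set and have unlimited computing power. It is attained by a projection method that is given $T$ and the two restricted constants. A method without parameters has the same asymptotic factor on exact data, and a variant handles noise of unknown level with a constant-factor loss in the exponent. For sparse signals on the boundary of an $\ell_1$ ball in $\mathbb R^N$, halving the error can require order $\kappa^2$ products at any positive noise level when $N$ is large, whereas $O(\kappa\sqrt{\ln N})$ products always halve it up to a noise term.

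**KEYWORDS**

signal recovery, split feasibility problem, conjugate gradient method, restricted condition number, matrix–vector complexity, noise reduction

## 1 Introduction

In the restoration of signals and images, most of the computing time is often spent applying the degradation operator and its adjoint. This article determines how many such applications are needed when the prior knowledge is a convex constraint.

The data are modeled by

$$y=\mathcal A\omega^\star+\varepsilon,\qquad \omega^\star\in C,\qquad \|\varepsilon\|\le\delta, \tag{1}$$

where $\mathcal A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces and $C\subseteq H_1$ is closed and convex. The signal $\omega^\star$ is estimated through

$$\min_{\omega\in C}\ f(\omega)=\tfrac12\|\mathcal A\omega-y\|^2. \tag{2}$$

For sparse signals, $C$ is an $\ell_1$ ball. When $\delta=0$, Eq. 2 is the case $Q=\{y\}$ of the split feasibility problem (SFP) [1], which asks for $\omega\in C$ with $\mathcal A\omega\in Q$.

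In 2002, Byrne [2] introduced the CQ algorithm

$$\omega_{i+1}=P_C(\omega_i-\tau\nabla f(\omega_i)),\qquad 0<\tau<2/\|\mathcal A\|^2. \tag{3}$$

In 2012, López et al. [3] avoided the computation of $\|\mathcal A\|$ by taking steps proportional to $f(\omega_i)/\|\nabla f(\omega_i)\|^2$. In 2022, Huang and Liu [4] combined such steps with conjugate gradient directions, in which a multiple $\beta_i$ of the previous direction is added to the negative gradient. They stated a weak convergence theorem for $\beta_i\to0$, observed a speed-up in experiments, and proposed unknown noise as a topic for further work. Their article leads to the following question: can the speed of conjugate gradients be retained under a convex constraint, with $\|\mathcal A\|$ absent from the rate as well as from the step size?

We study this question under the condition

$$\mu\|\omega-\omega^\star\|\le\|\mathcal A(\omega-\omega^\star)\|\le L\|\omega-\omega^\star\|\qquad\text{for all }\omega\in C, \tag{4}$$

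where $0<\mu<L$, and call $\kappa=L/\mu$ the *restricted condition number*. The left inequality is the standard condition for stable recovery [5]. Both inequalities concern only differences from the single point $\omega^\star$. In compressed sensing, $\kappa$ can remain bounded while $\|\mathcal A\|/\mu$ grows with the dimension.

If $C$ is affine, conjugate gradients [6] reach relative error $\epsilon$ in $O(\kappa\ln(2/\epsilon))$ steps. This order is optimal for deterministic methods by the work of Nemirovsky [7], and for randomized methods by the work of Dereziński, Epperly and Meyer [8].

For other convex sets, less is known. In 2012, Agarwal, Negahban and Wainwright [9] proved linear convergence of projected gradients under restricted convexity and smoothness conditions with small tolerance terms. In 2018, Oymak, Recht and Soltanolkotabi [10] obtained dimension-free rates for Gaussian matrices with more than four times the minimal number of rows. In 2020, Roulet, Boumal and d'Aspremont [11] bounded the cost of restarted accelerated methods through ratios of the type $\|\mathcal A\|/\mu$. None of these results gives a rate in terms of $\kappa$ alone for all $\kappa$. For Eq. 3 no such rate exists (Remark 2).

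To state our main result, put

$$k=\kappa^2,\qquad q=\frac{k-1}{k+1},\qquad n=\Big\lfloor\frac{k+1}{2}\Big\rfloor,$$

and, for integers $T\ge1$,

$$\mathcal E_T=\begin{cases}1,&T+1\le k,\\[1mm] \dfrac{k-n}{n}\,q^{\,T+1-2n},&T+1>k.\end{cases} \tag{5}$$

If $k$ is an odd integer, the second line is $q^{T+1-k}$.

Theorems 3.1 and 4.1 show that **$\mathcal E_T$ is exactly the best relative error that $T$ products with $\mathcal A$ and $T$ products with $\mathcal A^*$ can guarantee in all dimensions, given Eq. 4 and exact data.** Hence relative error $\epsilon<1$ costs

$$\kappa^2+\frac{\ln(1/\epsilon)}{\ln(1/q)}+O(1)$$

steps, which is about $\kappa^2\big(1+\frac12\ln(1/\epsilon)\big)$ for large $\kappa$. A convex constraint thus squares the dependence on the condition number, although the objective remains quadratic. The hard instances have very large dimension and operator norm, so there is no conflict with bounds involving $\|\mathcal A\|/\mu$.

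Several earlier ideas enter the proofs. Our algorithms take a long step and then average, as do the conditional gradient methods of Garber and Hazan [12] and Allen-Zhu et al. [13]. The order $\kappa^2\ln(1/\epsilon)$ of the upper bound can also be reached by adapting those methods. The exact value comes from a potential in the style of Nesterov [14] and Taylor and Drori [15]. The lower bound compares likelihoods query by query, following Simchowitz, El Alaoui and Recht [16].

Related lower bounds concern different settings. Guille-Escuret et al. [17] proved that gradient descent is optimal on an unconstrained class that contains nonconvex functions. Garber [18] treated methods that reach the feasible set through weak proximal oracles. Kornowski and Shamir [19] studied matrix games on the simplex. Here the objective is a convex quadratic and access to $C$ is unrestricted.

Section 2 contains the model of computation and three lemmas. Section 3 presents the algorithms and their rates, and Section 4 proves the matching lower bound. Section 5 treats the $\ell_1$ ball, and Section 6 concludes.

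## 2 Preliminaries

Let $K$ be the convex cone generated by $C-\omega^\star$. Eq. 4 says that $\mu\|h\|\le\|\mathcal Ah\|\le L\|h\|$ on $K$. We use the projection inequality in the following form.

**Lemma 2.1** [20]. *If $C'$ is closed and convex and $z\in C'$, then for every $x$,*
$$\|P_{C'}x-z\|^2\le\langle x-z,\ P_{C'}x-z\rangle .$$
*In particular, $\|P_{C'}x-z\|\le\|x-z\|$.*

**Definition 1.** *A $(T,J)$-method receives $C$, $y$, $\mu$, $L$, $\delta$ and a starting point $\omega_0\in C$. It accesses $\mathcal A$ only through at most $J$ adaptively chosen products $\mathcal Av$ or $\mathcal A^*u$. The products with $\mathcal A^*$ form at most $T$ uninterrupted runs, called passes. The queries and the output $\hat\omega$ are arbitrary Borel functions of the available information and of an independent random seed.*

A method with $T$ products of each kind is a $(T,2T)$-method. Larger values of $J$ allow block methods. Neither the queries nor the output must lie in $C$.

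One sequence of weights governs both the algorithm and the lower bound. Suppose that $T+1>k$. Since $2n-1\le k<2n+1$, we have $T+1\ge2n$. With $S_i=c_0+\dots+c_i$, define

$$c_i=\begin{cases}1,&0\le i<n,\\ 2S_{i-1}/(k-1),&n\le i\le T-n,\\ S_{T-n}/(k-n),&T-n<i\le T,\end{cases}\qquad \gamma_i=n(k-n)+S_i^2-k\sum_{j=0}^ic_j^2. \tag{6}$$

**Lemma 2.2.** *The numbers in Eq. 6 satisfy:*

(i) $1=c_0\le c_1\le\dots\le c_T=1/\mathcal E_T$;

(ii) $\gamma_i\ge0$ *for all $i$, and* $\gamma_T=n(k-n)c_T^2$;

(iii) $S_i/c_i+S_{T-i}/c_{T-i}=k+1$ *for all $i$.*

**Proof.** In the three ranges of Eq. 6, the ratio $S_i/c_i$ equals $i+1$, $(k+1)/2$ and $k-(T-i)$, respectively. This proves (iii).

In the middle range $S_i=S_{i-1}/q$. Hence $S_{T-n}=nq^{-(T+1-2n)}$ and $c_T=1/\mathcal E_T$. If the middle range is nonempty, the weights increase within it. The ratios of consecutive weights at its two ends are $2n/(k-1)$ and $(k+1)/(2k-2n)$, and both exceed $1$. If it is empty, then $2n=T+1>k$ and $c_n=n/(k-n)>1$. This proves (i).

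For $1\le j\le n$ we have $\gamma_{j-1}=(n-j)(k-n-j)\ge0$, with equality at $j=n$. Moreover,

$$\gamma_i=\gamma_{i-1}+2c_iS_{i-1}-(k-1)c_i^2, \tag{7}$$

so $\gamma_i=0$ in the middle range. Finally, $\gamma_{T-n+j}=j(k-2n+j)c_T^2\ge0$ for $1\le j\le n$. This proves (ii). ∎

The next lemma is a form of the standard Gaussian conditioning argument (compare [16]). Write $\phi_\Sigma$ for the density of $N(0,\Sigma)$.

**Lemma 2.3.** *Let $X$ have $M$ independent $N(0,\Sigma)$ rows, with $\Sigma$ positive definite. A deterministic procedure adaptively asks for products $Xv$ and $X^\top u$, where the queries of each kind are orthonormal. Collect them as the columns of $V$ and $U=[u_1,\dots,u_a]$, and call the list of answers the record. Complete $U$, as a function of the record, to an orthonormal basis $u_1,\dots,u_M$.*

(i) *Given the record, the vectors $X^\top u_j$ with $j>a$ are independent. Each has the law $N(0,\Sigma)$ conditioned on the known value of $V^\top X^\top u_j$.*

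(ii) *The likelihood ratio of the record under $\Sigma$ against another positive definite covariance $\Sigma'$ is $F_1F_2$, where*

$$F_1=\prod_{j\le a}\frac{\phi_\Sigma(X^\top u_j)}{\phi_{\Sigma'}(X^\top u_j)},\qquad F_2=\prod_{j>a}\frac{\phi_{V^\top\Sigma V}(V^\top X^\top u_j)}{\phi_{V^\top\Sigma'V}(V^\top X^\top u_j)}. \tag{8}$$

**Proof.** Let $U_\perp$ and $V_\perp$ be orthonormal completions of $U$ and $V$. If $\Sigma=I$, the unexplored block $U_\perp^\top XV_\perp$ is standard Gaussian and independent of the record. This follows by induction, because after a rotation determined by the record, each query reveals one row or one column of that block.

For general $\Sigma$, the density of $X$ relative to the standard Gaussian law is the product of $\phi_\Sigma/\phi_I$ over the rows. It depends only on $X^\top X$, so it can be evaluated on the vectors $X^\top u_j$. Bayes' formula gives (i). Integrating out the unexplored block gives (ii) for $\Sigma'=I$, and taking a quotient gives the general case. ∎

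## 3 Algorithms and convergence

We first give the method that attains Eq. 5. If $T+1\le k$, it returns $\omega_0$. Otherwise it proceeds as follows.

**Algorithm 1.** *Take the weights of Eq. 6 and $z_0=\omega_0\in C$. For $i=1,\dots,T$, compute*

$$\begin{aligned}
z_i&=P_C\left(\frac{\gamma_{i-1}z_{i-1}+c_iS_{i-1}\big(\omega_{i-1}-\mu^{-2}\nabla f(\omega_{i-1})\big)}{\gamma_{i-1}+c_iS_{i-1}}\right),\\
\omega_i&=\frac{S_{i-1}\omega_{i-1}+c_iz_i}{S_i}.
\end{aligned}$$

*Return $\hat\omega=z_T$.*

Each step uses one projection, one product with $\mathcal A$ and one with $\mathcal A^*$. Since $\nabla f$ is affine, the vectors $d_i=-(S_i/c_i)\nabla f(\omega_i)$ satisfy

$$d_i=-\nabla f(z_i)+\beta_id_{i-1},\qquad \beta_i=c_{i-1}/c_i.$$

These are directions of the kind used in [4], except that $\beta_i$ does not tend to zero.

**Theorem 3.1.** *Under Eqs. 1 and 4, the output satisfies*

$$\|\hat\omega-\omega^\star\|\le\mathcal E_T\|\omega_0-\omega^\star\|+4\kappa^2\,\frac{\delta}{\mu}.$$

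**Proof.** We may assume that $T+1>k$. Dividing $\mathcal A$, $y$ and $\delta$ by $\mu$, we may also assume that $\mu=1$ and $L=\kappa$. Put $B=\mathcal A^*\mathcal A-I$ and $W(h)=\langle Bh,h\rangle$. Then

$$0\le W(h)\le(k-1)\|h\|^2\qquad(h\in K). \tag{9}$$

Define

$$h_i=z_i-\omega^\star,\qquad \bar h_i=\sum_{j\le i}c_jh_j=S_i(\omega_i-\omega^\star),\qquad \Phi_i=\gamma_i\|h_i\|^2+W(\bar h_i).$$

Both terms of $\Phi_i$ are nonnegative.

Fix $i\ge1$ and write $\gamma=\gamma_{i-1}$ and $a=c_iS_{i-1}$. We have

$$\omega_{i-1}-\nabla f(\omega_{i-1})-\omega^\star=-B(\omega_{i-1}-\omega^\star)+\mathcal A^*\varepsilon .$$

Lemma 2.1 and $\|\mathcal Ah_i\|\le\kappa\|h_i\|$ therefore give

$$(\gamma+a)\|h_i\|^2\le\gamma\langle h_{i-1},h_i\rangle-c_i\langle B\bar h_{i-1},h_i\rangle+a\kappa\delta\|h_i\|.$$

Since $\gamma\ge0$ and $2\langle h_{i-1},h_i\rangle\le\|h_{i-1}\|^2+\|h_i\|^2$, it follows that

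$$2c_i\langle B\bar h_{i-1},h_i\rangle\le\gamma\|h_{i-1}\|^2-(\gamma+2a)\|h_i\|^2+2a\kappa\delta\|h_i\|. \tag{10}$$

Expanding $W(\bar h_{i-1}+c_ih_i)$ and using Eqs. 7, 9 and 10, we obtain

$$\Phi_i\le\Phi_{i-1}+2a\kappa\delta\|h_i\|. \tag{11}$$

To control the noise term, apply Eq. 9 to $\bar h_{i-1}+\frac12c_ih_i\in K$. The inequality $\gamma_i\ge0$ means that $(k-1)c_i^2\le\gamma+2a$. Together with Eq. 10, this yields

$$0\le W\big(\bar h_{i-1}+\tfrac12c_ih_i\big)\le\Phi_{i-1}-\tfrac a2\|h_i\|^2+a\kappa\delta\|h_i\|.$$

Hence $\sqrt a\,\|h_i\|\le\sqrt{2\Phi_{i-1}}+2\sqrt a\,\kappa\delta$, and Eq. 11 implies

$$\sqrt{\Phi_i}\le\sqrt{\Phi_{i-1}}+2\sqrt a\,\kappa\delta.$$

By Lemma 2.2(iii), $S_i\le kc_i$ and $S_T=kc_T$. In particular $\sqrt a\le\sqrt{k-1}\,c_i$. Summing over $i$ gives

$$\sqrt{\Phi_T}\le\sqrt{\Phi_0}+2\kappa k\sqrt{k-1}\,c_T\delta .$$

Finally, $\Phi_0\le(\gamma_0+k-1)\|h_0\|^2=n(k-n)\|h_0\|^2$, whereas $\Phi_T\ge n(k-n)c_T^2\|h_T\|^2$. Since $n(k-n)\ge(k^2-1)/4$,

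$$\|h_T\|\le\frac{\|h_0\|}{c_T}+\frac{4\kappa k}{\sqrt{k+1}}\,\delta\le\mathcal E_T\|h_0\|+4k\delta.\qquad∎$$

**Remark 1.** With $\delta=0$, the theorem extends to the SFP with any closed convex $Q$ containing $\mathcal A\omega^\star$. Take $f(\omega)=\frac12\operatorname{dist}^2(\mathcal A\omega,Q)$ and replace the left inequality of Eq. 4 by $\mu\|\omega-\omega^\star\|\le\operatorname{dist}(\mathcal A\omega,Q)$. Put $Z_i=S_i(I-P_Q)\mathcal A\omega_i$. Convexity of $Q$ gives $\|Z_i\|\le\|Z_{i-1}+c_i\mathcal Ah_i\|$, and $\|Z_0\|\le\|\mathcal Ah_0\|$. The proof then applies with $\|Z_i\|^2-\|\bar h_i\|^2$ in place of $W(\bar h_i)$ and $\mathcal A^*Z_i-\bar h_i$ in place of $B\bar h_i$.

**Remark 2.** No constant step gives Eq. 3 a rate depending only on $\kappa$. For $0<\eta<1$, let

$$C=\{(s,w):|w|\le\eta s\},\qquad \mathcal A=\operatorname{diag}(1,1/\eta),\qquad \omega^\star=0,\qquad y=0.$$

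Eq. 4 holds with $\kappa^2=2$. Start at $(1,\eta)$ and put $\vartheta=(1-\eta^2)/(1+\eta^2)$. If $\tau\ge1-\vartheta$, the iterates are $\vartheta^i(1,(-1)^i\eta)$. If $\tau<1-\vartheta$, the projection is inactive and the first coordinate is $(1-\tau)^i\ge\vartheta^i$. The factor $\vartheta$ tends to $1$ as $\eta\to0$, while $q=1/3$.

The next method needs neither $\mu$, $L$ nor $T$.

**Algorithm 2.** *Let $z_0=\omega_0\in C$. At step $i$, put $g_i=\mathcal Az_i-y$ and stop if $g_i=0$. Otherwise compute*

$$c_i=\frac1{\|g_i\|},\qquad \omega_i=\frac{\sum_{j\le i}c_jz_j}{\sum_{j\le i}c_j},\qquad z_{i+1}=P_{C_i}(\omega_i),$$

*using one of the following rules throughout:*

(a) $C_i=\{\omega\in C:\langle\mathcal A\omega_i-y,\mathcal A\omega-y\rangle\le0\}$;

(b) $C_i=\{\omega\in C:\langle g_j,\mathcal A\omega-y\rangle=0\text{ for }0\le j\le i\}$.

Both rules use one product of each kind per step, but they project onto a subset of $C$. For $C=H_1$, the projection in (a) is a step of the type in [3]. Rule (b) makes the residuals orthogonal, as in the conjugate gradient method.

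**Theorem 3.2.** *Assume Eqs. 1 and 4 with $\delta=0$. If Algorithm 2 stops, it has found $\omega^\star$. Until then, for every $T\ge1$,*

$$\mu\|\omega_T-\omega^\star\|\le\|\mathcal A\omega_T-y\|\le e\sqrt{T+1}\;q^T\,\|\mathcal A\omega_0-y\|.$$

*If $C$ is affine and rule (b) is used, then also*

$$\|z_T-\omega^\star\|\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^T\|\omega_0-\omega^\star\|.$$

**Proof.** The first assertion follows from Eq. 4. Define $S_i$, $h_i$ and $\bar h_i$ as before with the new weights, and put $a_0=0$ and $a_i=S_{i-1}/c_i$.

Under either rule, $\langle\mathcal A\bar h_{i-1},\mathcal Ah_i\rangle\le0$. Since $\|c_i\mathcal Ah_i\|=1$, we get

$$\|\mathcal A\bar h_T\|^2\le T+1. \tag{12}$$

Since $\omega^\star\in C_{i-1}$, Lemma 2.1 gives $\langle\bar h_{i-1},h_i\rangle\ge S_{i-1}\|h_i\|^2$. Also $c_i\|h_i\|\ge1/L$. Thus

$$\|\bar h_T\|^2\ge\sum_{i=0}^T(1+2a_i)c_i^2\|h_i\|^2\ge L^{-2}\sum_{i=0}^T(1+2a_i).$$

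Combining this with Eq. 12 and $\mu\|\bar h_T\|\le\|\mathcal A\bar h_T\|$ yields

$$\frac1T\sum_{i=1}^Ta_i\le\frac{k-1}2\Big(1+\frac1T\Big).$$

The function $a\mapsto\ln\frac a{1+a}$ is increasing and concave, so

$$\frac{S_0}{S_T}=\prod_{i=1}^T\frac{a_i}{1+a_i}\le\Big(1+\frac1T\Big)^Tq^T\le e\,q^T.$$

The residual bound now follows from Eq. 12 and $S_0=1/\|g_0\|$.

Suppose that $C$ is affine and rule (b) is used. The $C_i$ are nested affine spaces, so induction gives $z_{i+1}=P_{C_i}z_0$. Let $B_C$ be the compression of $\mathcal A^*\mathcal A$ to the subspace $C-\omega^\star$. Its spectrum lies in $[\mu^2,L^2]$. The vector $h_{i+1}$ is the component of $h_0$ orthogonal to $B_Ch_0,\dots,B_Ch_i$. The $h_j$ are linearly independent because the $g_j$ are nonzero and orthogonal, so by induction they span the successive Krylov spaces of $B_C$ and $h_0$. Therefore $\|h_T\|$ is the minimum of $\|p(B_C)h_0\|$ over polynomials of degree at most $T$ with $p(0)=1$. This is Craig's method [6], and the Chebyshev polynomial gives the last bound. ∎

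To handle noise of unknown level, we raise the level of the cut, as in level methods [21].

**Algorithm 3.** *Given $\omega_i\in C$, put $g_i=\mathcal A\omega_i-y$ and*

$$C_i=\{\omega\in C:\langle g_i,\mathcal A\omega-y\rangle\le\tfrac12\|g_i\|^2\}.$$

*If $C_i$ is empty, set $\omega_{i+1}=\omega_i$. Otherwise let $\omega_{i+1}$ minimize $f$ on the segment from $\omega_i$ to $P_{C_i}\omega_i$.*

**Theorem 3.3.** *Under Eqs. 1 and 4, Algorithm 3 satisfies, for every $T$,*

$$\|\omega_T-\omega^\star\|\le\frac1\mu\Big(e^{-T/(72\kappa^2)}\|\mathcal A\omega_0-y\|+3\delta\Big).$$

**Proof.** The norms $\|g_i\|$ do not increase. Suppose that $\|g_i\|\ge2\delta$. Then $\omega^\star\in C_i$. By Lemma 2.1 and Eq. 4, the vector $g'=\mathcal AP_{C_i}\omega_i-y$ satisfies

$$\|g'\|\le L\|\omega_i-\omega^\star\|+\delta\le\kappa(\|g_i\|+\delta)+\delta\le2\kappa\|g_i\|.$$

For $0\le s\le1$, the definition of $C_i$ now gives

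$$\|g_i+s(g'-g_i)\|^2\le(1-s+9\kappa^2s^2)\|g_i\|^2.$$

At $s=1/(18\kappa^2)$ the factor is $1-1/(36\kappa^2)$. Hence $\|g_T\|\le\max\{2\delta,\ e^{-T/(72\kappa^2)}\|g_0\|\}$. The claim follows from $\mu\|\omega_T-\omega^\star\|\le\|g_T\|+\delta$. ∎

## 4 Optimality

We now show that $\mathcal E_T$ cannot be improved.

**Theorem 4.1.** *Let $0<\mu<L$, $T,J\ge1$ and $0<\eta<1$. There are dimensions $M<N$ and a polytope $C\subset\mathbb R^N$ containing $\omega_0=0$ with the following property. For every $(T,J)$-method, there are $\mathcal A\in\mathbb R^{M\times N}$ and $\omega^\star\in C\setminus\{0\}$ satisfying Eq. 4 such that, on the exact data $y=\mathcal A\omega^\star$,*

$$\|\hat\omega-\omega^\star\|\ge(\mathcal E_T-\eta)\,\|\omega_0-\omega^\star\|$$

*with probability at least $1-\eta$.*

The proof hides a chain of correlated columns along a path of a large tree. Each pass uncovers at most one more vertex of the path. The polytope ensures that the errors associated with these vertices enter Eq. 4 only with nonnegative coefficients, which keeps the restricted condition number small.

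### 4.1 A hidden path

Fix $1=s_0>s_1>\dots>s_T>0$, and put

$$\ell_t=\sqrt{s_{t-1}^2-s_t^2}\quad(1\le t\le T),\qquad \ell_{T+1}=s_T,\qquad D=(2T+1)J+2.$$

These numbers remain fixed while an integer $b$ tends to infinity. All asymptotic notation refers to this limit, with $O_P$ and $o_P$ denoting bounds in probability. Let $M=\lceil\ln^2b\rceil$.

Consider the rooted $b$-ary tree of depth $T+1$. Choose a leaf uniformly at random, and let $\nu_0,\dots,\nu_{T+1}$ be the path from the root to this leaf. Independently, choose $\zeta$ uniformly in the ball of radius $1/M$ in $\mathbb R^D$.

The matrix $X$ has $M$ rows, one column for each vertex, and $D$ further columns forming a block $G$. All columns off the path, including those of $G$, are independent standard Gaussian vectors. With further independent standard Gaussian vectors $\xi_0,\dots,\xi_T,\xi'$, the column $a_t$ at $\nu_t$ is

$$a_0=\xi_0,\qquad a_t=\frac{s_{t-1}\xi_{t-1}-s_t\xi_t}{\ell_t}\quad(1\le t\le T),\qquad a_{T+1}=\xi_T-\frac{G\zeta+\sigma\xi'}{s_T}. \tag{13}$$

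Thus

$$a_0=\sum_{t=1}^{T+1}\ell_ta_t+G\zeta+\sigma\xi'. \tag{14}$$

Our instances have $\sigma=0$, and positive values of $\sigma$ are used only within the next proof. The continuous variable $\zeta$ prevents a method from identifying the path by testing Eq. 14 in exact arithmetic.

**Lemma 4.2.** *Let $\sigma=0$. For each $b$, take a deterministic procedure that receives $a_0$ and uses at most $J$ products with $X$ or $X^\top$, the latter in at most $T$ passes. Let it return a vector $\hat\omega$ indexed by the columns of $X$. Then*

$$\frac{\hat\omega(\nu_{T+1})}{1+\|\hat\omega\|}\longrightarrow0\quad\text{in probability}.$$

**Proof.** *Step 1: reductions.* By adding dummy queries, we may use a fixed schedule. Stage $0$ consists of the query revealing $a_0$ and $J$ further products with $X$. Each stage $t=1,\dots,T$ consists of $J$ products with $X^\top$ followed by $J$ products with $X$. There are fewer than $D$ queries in all.

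For fixed $b$, the theorems of Lusin and Tietze allow us to replace the finitely many query and output maps by continuous maps, changing the run with probability at most $1/b$. The output is then a continuous function of $X$. Hence there is $\sigma_b\in(0,1]$ such that replacing $\sigma=0$ by $\sigma_b$ moves the output by at most $1/b$, except with probability $1/b$.

It therefore suffices to prove the assertion for arbitrary procedures and an arbitrary sequence $\sigma_b\in(0,1]$. By Gram–Schmidt orthogonalization, we may also assume that the queries of each kind are orthonormal.

*Step 2: comparison laws.* Let $\mathbb P$ be the law just described. Given the path and $\zeta$, the rows of $X$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ positive definite and $\|\Sigma\|=O(1)$.

For $0\le t\le T$, replace $a_{t+1},\dots,a_{T+1}$ by independent standard Gaussian columns. Denote the resulting law by $\mathbb P_t$ and the row covariance by $\Sigma_t$. The matrix $\Sigma_t$ depends only on $\nu_0,\dots,\nu_t$, and its eigenvalues are bounded above and away from zero.

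Write $\mathbf e_\nu$ for the coordinate vectors. Eq. 13 gives the following properties, uniformly in $\zeta$ and $\sigma$.

- (P1) The matrix $\Sigma-\Sigma_t$ has $O(1)$ nonzero entries. Each is $O(1)$ and lies in a row or column $\nu_j$ with $j>t$.
- (P2) For $j>t$, the vector $\Sigma\mathbf e_{\nu_j}$ is a combination of $\mathbf e_{\nu_t},\dots,\mathbf e_{\nu_{T+1}}$ with bounded coefficients, plus a vector of norm $O(1/M)$.
- (P3) If $w$ is a unit vector supported on the indices of $G$, then $\|\Sigma w-w\|=O(1/M)$.

Under $\mathbb P_t$, given $\nu_t$ and $X$, each $\nu_j$ with $j>t$ is uniform on at least $b$ vertices. If $v$ is a function of the record and $\|v\|\le1$, Markov's inequality gives

$$\mathbb P_t\big(|v(\nu_j)|>b^{-1/3}\big)\le b^{-1/3}\qquad(j>t). \tag{15}$$

Use the notation of Lemma 2.3 and put $Y=(I-UU^\top)XV$. We prove by induction over the queries that, after each query of stage $t$, the following bounds hold under $\mathbb P$:

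- (I1) $\|V^\top\mathbf e_{\nu_j}\|=O_P(b^{-1/3})$ for $j>t$;
- (I2) $\|U^\top a_j\|=O_P(1)$ for $j>t$;
- (I3) $\|Y\|_F=O_P(\sqrt M)$;
- (I4) $1/\det(U^\top GG^\top U)=O_P(1)$.

They hold after the first query, when $V=\mathbf e_{\nu_0}$ and $U$ is empty (an empty determinant equals $1$).

*Step 3: the likelihood ratio.* Assume (I1)–(I4) at some moment of stage $t$. Let $\Lambda$ be the likelihood ratio of the pair (path, record) under $\mathbb P$ against $\mathbb P_t$. It is the average over $\zeta$ of $F_1F_2$ from Eq. 8 with $\Sigma'=\Sigma_t$, where the path and the record are held fixed.

By (P1) and (I1), uniformly in $\zeta$,

$$\|V^\top(\Sigma-\Sigma_t)V\|=O_P(b^{-1/3}),\qquad \|(V^\top\Sigma V)^{-1}\|=O_P(1). \tag{16}$$

The formula for the Gaussian density and (I3) then give, again uniformly in $\zeta$,

$$|\ln F_2|=O_P(b^{-1/3})\,(M+\|Y\|_F^2)=o_P(1).$$

For a row $x$, the ratio $\phi_\Sigma(x)/\phi_{\Sigma_t}(x)$ is the conditional density of the coordinates $\nu_{t+1},\dots,\nu_{T+1}$ given the others, divided by their standard Gaussian density. The conditional density of the coordinates $\nu_{t+1},\dots,\nu_T$ is bounded. That of the last coordinate, given all the others, is determined by Eq. 14. Consequently,

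$$F_1\le O(1)\exp\Big(\frac12\sum_{j>t}\|U^\top a_j\|^2\Big)\ \phi_{\sigma^2I}\Big(U^\top\Big(a_0-\sum_{j=1}^{T+1}\ell_ja_j\Big)-U^\top G\zeta\Big).$$

The average of the last factor over $\zeta$ is a convolution. It is therefore at most the supremum of the density of $U^\top G\zeta$, with the matrix $U^\top G$ held fixed. This supremum is at most $O(M^D)\det(U^\top GG^\top U)^{-1/2}$, whatever the value of $\sigma$. By (I2) and (I4), $\Lambda=O_P(M^D)$.

For any event $E$ determined by the path and the record,

$$\mathbb P(E)\le M^{D+1}\,\mathbb P_t(E)+\mathbb P(\Lambda>M^{D+1}).$$

Since $M^{D+1}b^{-1/3}\to0$, Eq. 15 implies

$$\mathbb P\big(|v(\nu_j)|>b^{-1/3}\big)\to0\qquad(j>t) \tag{17}$$

for every function $v$ of the current record with $\|v\|\le1$.

*Step 4: a product with $X$.* Suppose that the next query is $v$, in stage $t$. The preceding query belongs to the same stage, so Eq. 17 preserves (I1). The matrix $U$ does not change, so (I2) and (I4) persist.

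By Lemma 2.3(i), conditionally on the path, $\zeta$ and the record, the new column of $Y$ is Gaussian. Its mean is $Y(V^\top\Sigma V)^{-1}V^\top\Sigma v$, and its covariance is at most $\|\Sigma\|I$. Eq. 16 now gives (I3).

*Step 5: a product with $X^\top$.* Suppose that the next query is $u$, in stage $t\ge1$. The matrix $V$ is still the one from the end of stage $t-1$. Hence the bound in (I1) holds for all $j\ge t$. The query leaves $V$ unchanged and does not increase $\|Y\|_F$, so only (I2) and (I4) need proof.

By Lemma 2.3(i), the vector $X^\top u$ is conditionally Gaussian with mean and covariance

$$\Sigma V(V^\top\Sigma V)^{-1}Y^\top u,\qquad \Sigma-\Sigma V(V^\top\Sigma V)^{-1}V^\top\Sigma. \tag{18}$$

For $j>t$, property (P2) gives $\|V^\top\Sigma\mathbf e_{\nu_j}\|=O_P(1/M)$. Thus $\langle u,a_j\rangle$ has conditional mean $O_P(M^{-1/2})$ and bounded conditional variance. This preserves (I2).

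Since there are fewer than $D$ queries, the record determines a unit vector $w$, supported on the indices of $G$, that is orthogonal to the columns of $V$ and of $G^\top U$. By (P3) and Eq. 18, the conditional variance of $\langle G^\top u,w\rangle$ is $1-o_P(1)$. Its reciprocal is therefore $O_P(1)$. The query multiplies the Gram determinant in (I4) by at least $\langle G^\top u,w\rangle^2$, which preserves (I4).

The number of queries is fixed, so the induction is complete. Applying Eq. 17 at the end of stage $T$ to $v=\hat\omega/(1+\|\hat\omega\|)$ proves the lemma. ∎

### 4.2 The hard polytope

From now on $\sigma=0$. Assign the point $0$ to the root. If $\nu$ has depth $t\ge1$ and parent $\nu'$, put $x_\nu=x_{\nu'}+\ell_t\mathbf e_\nu$. Along the hidden path, define

$$h_t=x_{\nu_t}-x_{\nu_{T+1}}\qquad(0\le t\le T).$$

Then $\langle h_i,h_j\rangle=s_{\max(i,j)}^2$.

Let $\Sigma^\circ$ be the row covariance for $\zeta=0$, in which case $Xh_t=-s_t\xi_t$. If $h=\sum_t\alpha_th_t+w$ and $w$ vanishes on the path, then

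$$\|h\|^2=\sum_{i,j}\alpha_i\alpha_js^2_{\max(i,j)}+\|w\|^2,\qquad h^\top\Sigma^\circ h=\sum_t\alpha_t^2s_t^2+\|w\|^2. \tag{19}$$

The entries of $\Sigma-\Sigma^\circ$ are $O(1/M)$, and the logarithm of the number of columns is $o(M)$. Bernstein's inequality and a union bound show that the largest entry of $X^\top X/M-\Sigma^\circ$ in absolute value is $o_P(1)$. Thus, simultaneously for all $h$,

$$\big|\,M^{-1}\|Xh\|^2-h^\top\Sigma^\circ h\,\big|\le o_P(1)\,\|h\|_1^2. \tag{20}$$

**Proof of Theorem 4.1.** We first choose the numbers $s_t$. If $T+1>k$, take the weights of Eq. 6 and set

$$\rho_t=\frac{c_{T-t}}{c_Tc_t}.$$

By Lemma 2.2(i), $1=\rho_0\ge\dots\ge\rho_T=\mathcal E_T^2$. By Lemma 2.2(iii),

$$\sum_{j=0}^T\rho_{\max(i,j)}c_j=\rho_iS_i+\frac{S_{T-i}-c_{T-i}}{c_T}=\rho_ic_i\Big(\frac{S_i}{c_i}+\frac{S_{T-i}}{c_{T-i}}-1\Big)=k\rho_ic_i. \tag{21}$$

If $T+1\le k$, take $\rho_t=c_t=1$. The left side of Eq. 21 is then at most $k\rho_ic_i$.

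Put $s_t=\theta^t\sqrt{\rho_t}$, with $\theta<1$ so close to $1$ that $s_T\ge\mathcal E_T-\eta/3$. Consider the symmetric matrix

$$R_{ij}=\frac{s_{\max(i,j)}^2}{s_is_j}=\theta^{|i-j|}\,\frac{\rho_{\max(i,j)}}{\sqrt{\rho_i\rho_j}}.$$

By Eq. 21 and $\theta<1$, the positive vector $p_i=c_i\sqrt{\rho_i}$ satisfies $Rp<kp$ in every coordinate. Since $R$ has positive entries and unit diagonal, its largest eigenvalue $k'$ satisfies $1\le k'<k$. Eq. 19 therefore gives

$$\frac1{k'}\|h\|^2\le h^\top\Sigma^\circ h\le\|h\|^2\qquad\text{whenever all }\alpha_t\ge0. \tag{22}$$

Choose $\lambda$ with $\mu\sqrt{k'}<\lambda<L$. Let $X'$ be $X$ without its root column, omit the root coordinate from all vectors, and define

$$C=\operatorname{conv}\{x_\nu\}\times[-1,1]^D,\qquad \omega^\star=(x_{\nu_{T+1}},\zeta),\qquad \mathcal A=\frac{\lambda X'}{\sqrt M},\qquad y=\frac{\lambda a_0}{\sqrt M}.$$

The polytope $C$ is not random. Eq. 14 gives $y=\mathcal A\omega^\star$, and $1\le\|\omega^\star\|^2\le1+M^{-2}$.

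Let $\omega\in C$ and $h=\omega-\omega^\star$. Write the tree part of $\omega$ as a convex combination of the points $x_\nu$. For $0\le t\le T$, let $\alpha_t$ be the total weight of the vertices whose last common ancestor with $\nu_{T+1}$ is $\nu_t$. Then $h=\sum_t\alpha_th_t+w$, where $\alpha_t\ge0$ and $w$ vanishes on the path.

The tree part of $h$ has $\ell_1$ norm at most $2(\sum_t\ell_t)\sum_t\alpha_t$, while $h(\nu_{T+1})=-s_T\sum_t\alpha_t$. The remaining part has only $D$ coordinates. Hence $\|h\|_1\le O(1)\|h\|$. By Eqs. 20 and 22 and the choice of $\lambda$, Eq. 4 holds with probability tending to $1$.

Now take any sequence of deterministic $(T,J)$-methods. By Lemma 4.2, with probability tending to $1$, either $\|\hat\omega\|>3$ or $|\hat\omega(\nu_{T+1})|\le\eta/3$. Since $\omega^\star(\nu_{T+1})=s_T$, in both cases and for large $b$,

$$\|\hat\omega-\omega^\star\|\ge s_T-\eta/3\ge(\mathcal E_T-\eta)\|\omega^\star\|.$$

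The sequence of methods was arbitrary. Thus, for one sufficiently large $b$, every deterministic method meets an instance satisfying both Eq. 4 and this error bound with probability at least $1-\eta$. For a randomized method, average over its seed. Fubini's theorem then supplies a fixed instance with the required property. ∎

## 5 Sparse signal processing

We return to the constraint used in [4], namely $C=\{\omega\in\mathbb R^N:\|\omega\|_1\le r\}$ with $r=\|\omega^\star\|_1$. Even here, and even for a signal with one nonzero entry, order $\kappa^2$ passes can be necessary.

**Theorem 5.1.** *Let $T,J\ge1$, $5(T+1)<\kappa^2$, $\delta>0$ and $0<\eta<1$. There are $M<N$ such that the following holds for the unit $\ell_1$ ball $C\subset\mathbb R^N$ and $\omega_0=0$. For every $(T,J)$-method, there is an instance of Eqs. 1 and 4 in which $\omega^\star$ is a coordinate vector and $\|\hat\omega-\omega^\star\|\ge1-\eta$ with probability at least $1-\eta$.*

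**Proof.** Use the construction of Section 4 with $s_t=\theta^t$. Index $\mathbb R^N$ by the leaves, and let $\Pi$ be the linear map with $\Pi\mathbf e_\nu=(x_\nu,0)$. Put

$$\mathcal A=\frac{\lambda X'\Pi}{\sqrt M},\qquad y=\frac{\lambda a_0}{\sqrt M},\qquad \omega^\star=\mathbf e_{\nu_{T+1}}.$$

By Eq. 14, the noise is $\lambda G\zeta/\sqrt M$, whose norm tends to $0$ in probability.

Let $\omega\in C$ and $h=\omega-\omega^\star$. Put $\beta=1-\omega(\nu_{T+1})$, and let $h'$ be the part of $h$ off the hidden leaf. Then $\|h'\|_1\le\beta$ and $\|h\|^2=\beta^2+\|h'\|^2$. Since $h_0=-x_{\nu_{T+1}}$,

$$\Pi h=\sum_{\nu\ne\nu_{T+1}}\omega(\nu)\,(x_\nu-x_{\nu_{T+1}})+\Big(\beta-\sum_{\nu\ne\nu_{T+1}}\omega(\nu)\Big)h_0=\sum_{t=0}^T\alpha_th_t+w.$$

Here $\sum_t\alpha_t=\beta$, $\sum_{t\ge1}|\alpha_t|\le\beta$, and $w$ vanishes on the path. On the leaves $w$ equals $s_Th'$, and its part at depth $t\le T$ has $\ell_1$ norm at most $\ell_t\beta$. Consequently,

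$$\frac{\beta^2}{T+1}\le\sum_t\alpha_t^2\le5\beta^2,\qquad s_T^2\|h'\|^2\le\|w\|^2\le\|h'\|^2+(1-s_T^2)\beta^2.$$

Eq. 19 gives

$$\frac{s_T^2}{T+1}\|h\|^2\le(\Pi h)^\top\Sigma^\circ\,\Pi h\le(6-s_T^2)\|h\|^2.$$

For $\theta$ close to $1$, the ratio of the two constants is less than $\kappa^2$. Moreover, $\|\Pi h\|_1\le2(\sum_t\ell_t)\|h\|$. By Eq. 20, a suitable $\lambda$ makes Eq. 4 hold with probability tending to $1$.

Products with $\mathcal A$ and $\mathcal A^*$ are obtained from products with $X$ and $X^\top$, respectively. Lemma 4.2 therefore applies, and the proof ends as for Theorem 4.1. ∎

In moderate dimension, the $\ell_1$ ball does permit acceleration under Eq. 4 alone. The accelerated homotopy method of Lin and Xiao [22] requires restricted eigenvalue bounds at a higher sparsity level. We instead apply Nesterov's method in a mixed norm. A related combination of norms appears in the work of Kelner et al. [23].

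We use the following result [14, Theorem 2]. Let $f$ be convex with an $L^2$-Lipschitz gradient in some norm. Let $\psi\ge0$ be continuous and $1$-strongly convex in that norm, with $\psi(\omega_0)=0$ at a point $\omega_0\in C$. Then $j$ gradient evaluations yield $\hat\omega\in C$ such that

$$f(\hat\omega)\le f(\omega)+4L^2\psi(\omega)/j^2\qquad\text{for all }\omega\in C. \tag{23}$$

**Theorem 5.2.** *Let $N\ge3$, let $\omega^\star\in\mathbb R^N$ have exactly $m\ge1$ nonzero entries, and let $C$ be the $\ell_1$ ball of radius $\|\omega^\star\|_1$. Assume Eqs. 1 and 4. Given $\mu$, $L$, $m$ and $\omega_0\in C$, for every integer $i\ge1$ a point $\hat\omega\in C$ with*

$$\|\hat\omega-\omega^\star\|\le2^{-i}\|\omega_0-\omega^\star\|+4\delta/\mu$$

*can be computed with $i\lceil23\kappa\sqrt{\ln N}\rceil$ evaluations of $\nabla f$.*

**Proof.** Let $S$ be the support of $\omega^\star$. Then

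$$K=\{h:\langle\operatorname{sgn}\omega^\star,h\rangle+\|h_{S^c}\|_1\le0\},$$

so $\|h\|_1\le2\sqrt m\,\|h\|$ on $K$.

For an arbitrary $h\in\mathbb R^N$, put $w=\|h\|_1\operatorname{sgn}(\omega^\star)/m$. Both $h-w$ and $-h-w$ lie in $K$. Eq. 4 and the parallelogram law give

$$\|\mathcal Ah\|^2\le L^2\big(\|h\|^2+\|h\|_1^2/m\big).$$

Thus $\nabla f$ is $L^2$-Lipschitz in the norm $(\|h\|^2+\|h\|_1^2/m)^{1/2}$.

Let $p=1+1/\ln N$. Then $\|h\|_1\le e\|h\|_p$, and $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\|\cdot\|_p$ [24]. Hence

$$\psi(\omega)=\frac12\|\omega-\omega_0\|^2+\frac{e^2\ln N}{2m}\|\omega-\omega_0\|_p^2$$

is $1$-strongly convex in the mixed norm. Since $\omega_0-\omega^\star\in K$, we have $\psi(\omega^\star)\le16\ln N\,\|\omega_0-\omega^\star\|^2$. Eqs. 4 and 23 now yield

$$\mu\|\hat\omega-\omega^\star\|\le\|\mathcal A\hat\omega-y\|+\delta\le2\delta+\frac{L\sqrt{128\ln N}}{j}\,\|\omega_0-\omega^\star\|.$$

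For $j=\lceil23\kappa\sqrt{\ln N}\rceil$, the error is at most $\frac12\|\omega_0-\omega^\star\|+2\delta/\mu$. Running the method $i$ times, each time from the previous output, proves the theorem. ∎

In particular, at small noise levels, instances as in Theorem 5.1 with $T$ of order $\kappa^2$ must have dimension at least exponential in $\kappa^2$.

## 6 Conclusion

Under the restricted condition in Eq. 4, the best dimension-free error guarantee for exact data after $T$ passes is $\mathcal E_T$. Algorithm 1 attains it, and no choice of conjugate directions, step sizes, memory or randomization improves it. Algorithm 2 attains the optimal asymptotic factor without parameters, and its version with memory becomes the conjugate gradient method on affine sets. Algorithm 3 reaches an error of order $\delta/\mu$ without knowing the noise level.

For the $\ell_1$ ball, the dimension-free cost of halving the error at a small positive noise level is of order $\kappa^2$. A cost linear in $\kappa$ is available at the price of a factor $\sqrt{\ln N}$. We have not determined the sharp joint dependence on $\kappa$ and $N$ for this set.

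## References

1. Censor Y, Elfving T. A multiprojection algorithm using Bregman projections in a product space. *Numer Algorithms* (1994) 8:221–39.

2. Byrne C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl* (2002) 18:441–53.

3. López G, Martín-Márquez V, Wang F, Xu HK. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl* (2012) 28:085004.

4. Huang P, Liu K. A new conjugate gradient algorithm for noise reduction in signal processing and image restoration. *Front Phys* (2022) 10.

5. Chandrasekaran V, Recht B, Parrilo PA, Willsky AS. The convex geometry of linear inverse problems. *Found Comput Math* (2012) 12:805–49.

6. Craig EJ. The N-step iteration procedures. *J Math and Phys* (1955) 34:64–73.

7. Nemirovsky AS. Information-based complexity of linear operator equations. *J Complexity* (1992) 8:153–75.

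8. Dereziński M, Epperly EN, Meyer RA. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026).

9. Agarwal A, Negahban S, Wainwright MJ. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann Stat* (2012) 40:2452–82.

10. Oymak S, Recht B, Soltanolkotabi M. Sharp time–data tradeoffs for linear inverse problems. *IEEE Trans Inf Theory* (2018) 64:4129–58.

11. Roulet V, Boumal N, d'Aspremont A. Computational complexity versus statistical performance on sparse recovery problems. *Inf Inference* (2020) 9:1–32.

12. Garber D, Hazan E. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. *SIAM J Optim* (2016) 26:1493–528.

13. Allen-Zhu Z, Hazan E, Hu W, Li Y. Linear convergence of a Frank–Wolfe type algorithm over trace-norm balls. *Adv Neural Inf Process Syst* (2017) 30.

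14. Nesterov Y. Smooth minimization of non-smooth functions. *Math Program* (2005) 103:127–52.

15. Taylor A, Drori Y. An optimal gradient method for smooth strongly convex minimization. *Math Program* (2023) 199:557–94.

16. Simchowitz M, El Alaoui A, Recht B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *Proc STOC* (2018). arXiv:1804.01221.

17. Guille-Escuret C, Ibrahim A, Goujaud B, Mitliagkas I. Gradient descent is optimal under lower restricted secant inequality and upper error bound. *Adv Neural Inf Process Syst* (2022) 35.

18. Garber D. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423 (2026).

19. Kornowski G, Shamir O. The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria. *Proc COLT* (2025).

20. Bauschke HH, Combettes PL. *Convex analysis and monotone operator theory in Hilbert spaces*. 2nd ed. Cham: Springer (2017).

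21. Lemaréchal C, Nemirovskii A, Nesterov Y. New variants of bundle methods. *Math Program* (1995) 69:111–47.

22. Lin Q, Xiao L. An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization. *Comput Optim Appl* (2015) 60:633–74.

23. Kelner JA, Li J, Liu A, Sidford A, Tian K. Semi-random sparse recovery in nearly-linear time. *Proc COLT* (2023).

24. Ball K, Carlen EA, Lieb EH. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent Math* (1994) 115:463–82.
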